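# A short proof of the clique facet theorems for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Fricke, Froyland and Sotirov determined when a maximal clique of at least two items in the conflict graph gives a facet of the precedence constrained knapsack (PCKP) polyhedron, assuming that each item belongs to some feasible packing. Under the same assumption, we obtain both of their facet theorems, in both directions, from one projection. Deleting suitable coordinates maps the face of a clique inequality onto a simplex, and each deleted coordinate accounts for exactly one dimension. This gives the exact dimension of the face, whether or not the clique is maximal.

*Keywords:* Precedence constrained knapsack problem; Clique inequalities; Dimension of faces.

## 1 Introduction

An instance of the *precedence constrained knapsack problem* (PCKP) has items $\mathcal N=\{1,\dots,n\}$, values $c_k\in\mathbb Z$, weights $a_k\in\mathbb Z^+$, a capacity $b\in\mathbb Z^+$, and a directed acyclic graph $G=(\mathcal N,\mathcal S)$. An arc $(k,m)\in\mathcal S$ means that packing $k$ requires packing $m$. The task is to maximize $\sum_k c_kx_k$ over the set $P$ of solutions to

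$$
\sum_{k\in\mathcal N}a_kx_k\le b,\qquad x_k\le x_m\ \text{ for all }(k,m)\in\mathcal S,\qquad x\in\{0,1\}^{\mathcal N}. \tag{1}
$$

The early work on $conv(P)$, by Boyd [3], Park and Park [7] and van de Leensel et al. [9], concerns cover inequalities and their lifting. Boland, Fricke, Froyland and Sotirov [2] studied two kinds of inequality arising from sets of pairwise conflicting items. Their main results, Theorems 1 and 2 of [2], give necessary and sufficient conditions for these inequalities to define facets. A revised version, written with Bley, appeared as [1]. Espinoza et al. [4] later studied the separation of such inequalities.

We prove these two theorems by computing the dimension of the face. Its codimension is one plus the number of certain *forced* items, and each condition in [2] says that there are no such items. The computation uses one elementary lemma and the rank–nullity theorem, and no result of the papers above is assumed.

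Section 2 fixes the notation and proves the lemma. Section 3 contains the dimension formula and the two theorems. In Section 4 we compare the argument with earlier ones and identify what it borrows. Section 5 gives an example.

## 2 Notation and Properties of Feasible Packings

### 2.1 Notation

Table 1 lists the notation that we take from [2]. In it, $k\in\mathcal N$ and $B\subseteq\mathcal N$.

| Notation | Definition |
|---|---|
| $A_k$ | the items reachable from $k$ in $G$, including $k$ |
| $D_k$ | the items that require $k$, that is $\{m\in\mathcal N: k\in A_m\}$ |
| $A(B)$ | $\bigcup_{k\in B}A_k$ |
| $\mathcal P(B)$ | $\bigcap_{k\in B}A_k$, for $B\ne\emptyset$ |
| $\mathcal Q(B)$ | $\{k\in\mathcal P(B): D_k\cap\mathcal P(B)=\{k\}\}$ |
| $H(B)$ | the total weight of $A(B)$ |
| $e_k$, $x(B)$ | the $k$th unit vector, and $\sum_{k\in B}e_k$ |

Table 1: Notation

### 2.2 Packings and Conflicts

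A set $B$ is **closed** if $A_k\subseteq B$ for all $k\in B$. A **packing** is a closed set of weight at most $b$, so $P=\{x(B):B\text{ is a packing}\}$. As in [2], the following assumption is in force throughout.

**Assumption 1.** *Every $A_k$ is a packing, that is, $H(\{k\})\le b$ for all $k\in\mathcal N$.*

**Lemma 1.** *Let $B$ be closed, and let $k\notin B$ satisfy $H(B\cup\{k\})\le b$. Then $B\cup A_k$ and $B\cup(A_k\setminus\{k\})$ are packings whose vectors differ by $e_k$.*

*Proof.* The set $A_k$ is closed. So is $A_k\setminus\{k\}$, since by acyclicity none of its items requires $k$. Both unions are therefore closed. They weigh at most $H(B\cup\{k\})$ and differ exactly in $k$. □

Taking $B=\emptyset$ shows that $\dim conv(P)=n$.

Two items $j,k$ **conflict** if $H(\{j,k\})>b$, and then no packing contains both. The conflicting pairs are the edges of the **conflict graph**. A **clique** will always mean a non-empty clique of this graph.

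## 3 Clique-Based Faces of the PCKP Polyhedron

To treat both kinds of clique inequality together, we introduce a symbol $0\notin\mathcal N$ with the conventions $x_0=1$ and $D_0=\mathcal N$.

**Definition 1.** *A **root** of a clique $\mathcal C$ is any $i\in\mathcal N\cup\{0\}$ with $\mathcal C\subseteq D_i\setminus\{i\}$. The associated clique inequality is*

$$
\sum_{j\in\mathcal C}x_j\le x_i. \tag{2}
$$

A packing contains at most one item of $\mathcal C$, and if it contains one then $x_i=1$. Hence (2) is valid for $P$. The **tight** packings, those giving equality, are the packings that meet $\mathcal C$ and, when $i\neq0$, the packings that omit $i$. The face $F^i_{\mathcal C}$ of $conv(P)$ defined by (2) is the convex hull of their vectors.

**Definition 2.** *An item $k\in D_i\setminus(\mathcal C\cup\{i\})$ is **forced** if, for every $j\in\mathcal C$, either $k\in A_j$ or $k$ conflicts with $j$. The set of forced items is denoted by $R^i_{\mathcal C}$.*

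**Proposition 1.** *For every clique $\mathcal C$ and every root $i$ of $\mathcal C$,*

$$
\dim F^i_{\mathcal C}=n-1-|R^i_{\mathcal C}|. \tag{3}
$$

*Proof.* Write $F=F^i_{\mathcal C}$ and $R=R^i_{\mathcal C}$. Let $K=(\mathcal C\cup R\cup\{i\})\setminus\{0\}$, which is a subset of $D_i$. Let $\pi:\mathbb R^{\mathcal N}\to\mathbb R^K$ delete the coordinates outside $K$.

*The kernel of $\pi$ is parallel to $F$.* Let $k\in\mathcal N\setminus K$. If $k\in D_i$ then, as $k$ is not forced, some $j\in\mathcal C$ has $k\notin A_j$ and $H(\{j,k\})\le b$. Apply Lemma 1 with $B=A_j$ in this case, and with $B=\emptyset$ if $k\notin D_i$. The two resulting packings both contain $j$ in the first case and both omit the item $i$ in the second, so they are tight. Thus $e_k$ is a difference of two points of $F$. These vectors $e_k$ span $\ker\pi$, so rank–nullity, applied to $\pi$ on the span of $F-F$, gives

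$$
\dim F=n-|K|+\dim\pi(F). \tag{4}
$$

*The image $\pi(F)$ is a simplex.* A packing that contains $j\in\mathcal C$ agrees with $A_j$ on $K$, because it contains $A_j$ and every item of $K\setminus A_j$ conflicts with $j$. When $i\ne0$, a packing that omits $i$ agrees with $\emptyset$ on $K$, because $K\subseteq D_i$. So $\pi(F)$ is the convex hull of the projections of the tight packings $A_j$ for $j\in\mathcal C$, together with that of $\emptyset$ when $i\neq0$. On the coordinates in $\mathcal C$, the former are distinct unit vectors and the latter is zero, so these points are affinely independent. There is one point for each element of $K\setminus R$. Hence $\dim\pi(F)=|K|-|R|-1$, and (4) becomes (3). □

**Corollary 1.** *Let $\mathcal C$ be a maximal clique with root $i$. Then (2) defines a facet of $conv(P)$ if and only if no item of $A(\mathcal C)$ is forced.*

*Proof.* By (3), the face is a facet exactly when no item is forced. A forced item outside $A(\mathcal C)$ would conflict with all of $\mathcal C$, contrary to maximality. □

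The two theorems of [2] are the cases $i=0$ and $i\ne0$ of this corollary.

### 3.1 Case 1: Constant right-hand side, $i=0$

**Condition 1.** *For each $k\in A(\mathcal C)\setminus\mathcal C$, some $j\in\mathcal C$ has $k\notin A_j$ and $H(\{j,k\})\le b$.*

**Theorem 1** ([2, Theorem 1]). *For a maximal clique $\mathcal C$ with $\mathcal P(\mathcal C)=\emptyset$, the inequality $\sum_{j\in\mathcal C}x_j\le1$ defines a facet of $conv(P)$ if and only if Condition 1 holds.*

*Proof.* For the root $0$, Condition 1 says that no item of $A(\mathcal C)$ is forced. Apply Corollary 1. □

### 3.2 Case 2: Variable right-hand side, $i\ne0$

**Condition 2.** *For each $k\in(D_i\setminus\{i\})\cap(A(\mathcal C)\setminus\mathcal C)$, some $j\in\mathcal C$ has $k\notin A_j$ and $H(\{j,k\})\le b$.*

**Theorem 2** ([2, Theorem 2]). *For a maximal clique $\mathcal C$ with $|\mathcal C|\ge2$ and an item $i\in\mathcal Q(\mathcal C)$, the inequality $\sum_{j\in\mathcal C}x_j\le x_i$ defines a facet of $conv(P)$ if and only if Condition 2 holds.*

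*Proof.* We have $i\in A_j$ for all $j\in\mathcal C$. Also $i\notin\mathcal C$, since otherwise the packing $A_j$, for any $j\in\mathcal C\setminus\{i\}$, would contain two items of $\mathcal C$. So $i$ is a root, and Condition 2 says that no item of $A(\mathcal C)$ is forced. Apply Corollary 1. □

The hypothesis $|\mathcal C|\ge2$ is not written in [2], but it is needed, and it excludes no case in which the statement is true. If $\mathcal C=\{j\}$, then $\mathcal Q(\mathcal C)=\{j\}$ and Condition 2 is vacuous, while the inequality reads $x_j\le x_j$ and defines no facet.

### 3.3 Passing from a Clique to a Facet

The proofs of the two theorems are now complete. We add that the exchange step in Procedures 1 and 2 of [2] can also be analysed with (3).

**Procedure 1.** *Given a clique $\mathcal C$ with root $i$, repeat the following while $R^i_{\mathcal C}\ne\emptyset$: choose $k\in R^i_{\mathcal C}$ and replace $\mathcal C$ by $\mathcal C'=(\mathcal C\setminus D_k)\cup\{k\}$.*

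**Corollary 2.** *Started from any clique $\mathcal C$ with root $i$, Procedure 1 reaches a facet-defining inequality (2) after at most $|R^i_{\mathcal C}|$ exchanges.*

*Proof.* By Definition 2, $\mathcal C'$ is a clique with root $i$. Every packing that meets $\mathcal C$ also meets $\mathcal C'$, so $F^i_{\mathcal C}\subseteq F^i_{\mathcal C'}$.

The packing $A_k$ has $x_i=1$ and meets $\mathcal C'$. It misses $\mathcal C$: an item $j\in A_k\cap\mathcal C$ would not conflict with $k$, so $k\in A_j$, and acyclicity would give $k=j\in\mathcal C$. The inclusion of faces is therefore strict. The dimension rises, and by (3) the number of forced items falls. □

## 4 Comparison with Earlier Approaches

The closest argument is that of [2], where the two theorems are proved separately after a series of lemmas on packings and cliques. Sufficiency is shown by finding each coefficient of an arbitrary equation satisfied by the face, in three cases for Theorem 1 and four for Theorem 2. Necessity has its own proofs, in Lemmas 12 and 15 of [2]. Each constructs a second clique, shows that it is maximal, checks its common predecessors, and compares the two faces.

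The pair of packings in Lemma 1 comes from that proof, where it shows that a coefficient vanishes. The simplification lies in the observation that the remaining coordinates carry only a simplex. This replaces the calculation of the non-zero coefficients. It also makes the dimension count exact, so that no separate necessity argument is needed. Our comparison and numbering refer to the preprint [2]; we have not examined the proofs in the revised version [1].

Formula (3) also explains the hypotheses on $\mathcal P(\mathcal C)$ and $\mathcal Q(\mathcal C)$. If $|\mathcal C|\ge2$, every item of $\mathcal P(\mathcal C)\cap(D_i\setminus\{i\})$ is forced. A facet therefore requires $\mathcal P(\mathcal C)=\emptyset$ when $i=0$, and $i\in\mathcal Q(\mathcal C)$ when $i\ne0$.

Clique facets go back to Padberg's work on set packing [6]. Johnson and Padberg [5] extended them to 0-1 systems with two variables per inequality. The precedence and conflict constraints of a PCKP form such a system, although its integer hull can be strictly larger than $conv(P)$. Adjoining an extra element with a constant coordinate, as we did with $x_0=1$, is a familiar device for order polytopes; see Stanley [8].

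## 5 Application to a PCKP Example

Take $n=5$, $a=(1,2,2,1,2)$, $b=4$ and $\mathcal S=\{(2,1),(3,1),(4,2)\}$. Writing sets as strings, the packings are $\emptyset$, $1$, $5$, $12$, $13$, $15$ and $124$. The conflicting pairs are $23$, $25$, $34$, $35$ and $45$.

Table 2 lists five clique inequalities. In each row the tight packings are affinely independent, so (3) can be checked by counting them.

| Inequality | Forced items | Tight packings | Dimension |
|---|---|---|---|
| $x_3+x_4\le1$ | $1,2,5$ | $13,\ 124$ | 1 |
| $x_3+x_4+x_5\le1$ | $2$ | $5,\ 13,\ 15,\ 124$ | 3 |
| $x_2+x_3+x_5\le1$ | none | $5,\ 12,\ 13,\ 15,\ 124$ | 4 |
| $x_3+x_4\le x_1$ | $2$ | $\emptyset,\ 5,\ 13,\ 124$ | 3 |
| $x_2+x_3\le x_1$ | none | $\emptyset,\ 5,\ 12,\ 13,\ 124$ | 4 |

Table 2: Clique inequalities and the dimensions of their faces

Procedure 1 takes the second row to the third, and the fourth to the fifth. The last inequality defines a facet although the clique $\{2,3\}$ is not maximal. Proposition 1 thus identifies facets that lie outside the scope of Theorem 2.

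## 6 Conclusions and Future Work

Under Assumption 1, the face of a clique inequality (2) projects onto a simplex along directions parallel to the face. This determines its dimension, and the two facet theorems of [2] follow.

Beyond Assumption 1, the only property of the knapsack constraint that we used is that a closed subset of a packing is again a packing. The same proof therefore applies to several knapsack constraints with non-negative weights, with $j$ and $k$ in conflict when $A_j\cup A_k$ is infeasible. We leave open whether a similar projection is useful for the cover inequalities of [3, 7, 9].
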